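\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\title{The Maximal Range of Multi-Indexed Schatten Quasi-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kochanowski, Fawzi and Rouz\'e extended Pisier's two-indexed Schatten norms to indices $q,p>0$ with $|\frac1q-\frac1p|\le1$. We determine how far such an extension can go, in finite dimensions and for any number of indices $p_1,\dots,p_k\in(0,\infty]$. The answer is the one-sided condition $\frac1{p_j}-\frac1{p_i}\le1$ for all $i<j$. Under this condition the usual variational recursion defines quasi-norms that satisfy the block diagonal formula, relational consistency and a reverse H\"older inequality, and that form an isometric complex interpolation scale. In particular, two indices $q\le p$ need no compatibility, and the interpolation conjecture of those authors holds.

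Outside this range we prove two obstructions that do not depend on the definition chosen. First, for fixed $\kappa$, every $\kappa$-normable quasi-norm on $k$ systems of dimension $d$ distorts the commutative mixed norm, on operators diagonal in some product basis, by a factor of order at least $d^\gamma$. The exponent $\gamma>0$ is the value of a matching problem and is optimal. Second, even on qubits, Pisier's norms cannot be continued as an isometric interpolation scale to a convex set of reciprocal indices that leaves this range. Every continuation agrees with ours in the interior of its domain.

The same example shows that for $\alpha<\frac12$, every extension of Arimoto's conditional R\'enyi entropy to quantum side information that satisfies data processing can drop by $\frac{1-2\alpha}{1-\alpha}\log d$ when one bit is revealed. This is optimal up to one bit.
\end{abstract}

\section{Introduction}

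Pisier's operator-valued Schatten spaces \cite{Pis} provide non-commutative versions of the mixed norms $\ell_{p_1}[\ell_{p_2}[\cdots\ell_{p_k}]]$ for indices in $[1,\infty]$. In quantum information theory they express conditional R\'enyi entropies of order $\alpha>1$ and underlie several additivity theorems \cite{DJKR,BG}. Orders $\alpha<1$ call for indices below one, where duality and operator space theory are unavailable.

Kochanowski, Fawzi and Rouz\'e \cite{KFR} constructed two-indexed quasi-norms $\|\cdot\|_{(q,p)}$ under the compatibility condition $|\frac1q-\frac1p|\le1$. Li and Xu \cite{LX} independently treated completely bounded $1\to\alpha$ quasi-norms for $\frac12\le\alpha<1$. In \cite{KFR} the condition is described as essentially necessary. What is proved there is that, for $q\ge p$, one particular variational expression takes the wrong value on block diagonal operators once $\frac1p-\frac1q>1$. This says nothing about $q<p$, and it leaves room for a better definition when $q>p$. The same paper conjectures that its spaces are complex interpolation spaces, and leaves a theory with more indices to future work. We therefore ask:

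\begin{center}
\emph{For which indices does a Schatten analogue of $\ell_{p_1}[\cdots\ell_{p_k}]$ exist, under any definition?}
\end{center}

We give a lower bound and a matching construction. For two indices, the inequality $\frac1p-\frac1q\le1$ is forced, while the inequality $\frac1q-\frac1p\le1$ can be dropped. All Hilbert spaces are finite dimensional.

\subsection{Intuition from the Commutative Setting}

For $q,p<\infty$, every non-negative unit vector of $\ell_q[\ell_p]$ has the form
\[
v_{ab}=P(a)^{\frac1q-\frac1p}\,P(a,b)^{\frac1p}
\]
for a probability distribution $P$. This Mazur map parametrizes all the unit spheres at once and is analytic in $(\frac1q,\frac1p)$. Our construction rests on a non-commutative version of it, which replaces the minimax arguments of \cite{KFR}.

The obstruction comes from changing the basis of the outer system. Let
\begin{equation}\label{eq:test}
C=\sum_{a=1}^n\pr a\otimes\pr a,\qquad |+\rangle=\frac1{\sqrt n}\sum_{a=1}^n|a\rangle,\qquad \Pi=\pr+,
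\end{equation}
with $\Pi$ acting on the first system. Then $\Pi C\Pi=\frac1n\Pi\otimes I_n$, where $I_n=\sum_{a=1}^n\pr a$. Both $C$ and $\Pi C\Pi$ are diagonal in product bases, and their $\ell_q[\ell_p]$ quasi-norms are $n^{1/q}$ and $n^{1/p-1}$. A compression thus increases the value exactly when $\frac1p-\frac1q>1$. For $n=2$ this is the counterexample of \cite{KFR}. We show that it constrains every definition, and that its tensor products are the only obstructions.

\subsection{Main Results}

We work with reciprocal indices $x_j=1/p_j\in[0,\infty)$, read $1/0$ as $\infty$, and write $\|\cdot\|_{[x]}=\|\cdot\|_{(p_1,\dots,p_k)}$. We call $x$ \emph{admissible} if it lies in the polyhedron
\[
\cA_k=\{x\in[0,\infty)^k:\ x_j-x_i\le1\text{ for all }i<j\}.
\]
An operator $X$ on $\cH_1\otimes\dots\otimes\cH_k$ is \emph{classical} if it is diagonal in a tensor product of orthonormal bases. We then write $\|X\|_{\ell[x]}$ for the $\ell_{p_1}[\cdots\ell_{p_k}]$ quasi-norm of its diagonal. This value does not depend on the bases, since it is obtained by iterating $Y\mapsto(\tr_j|Y|^{p_j})^{1/p_j}$ for $j=k,\dots,1$, with a limit if $p_j=\infty$. A quasi-norm $N$ is \emph{$\kappa$-normable}, for $0<\kappa\le1$, if $N^\kappa$ is subadditive.

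\subsubsection{A Lower Bound for Every Definition}

Put
\[
\gamma(x)=\max_{\mathfrak m}\sum_{(i,j)\in\mathfrak m}(x_j-x_i-1),
\]
where $\mathfrak m$ runs over all sets, possibly empty, of disjoint pairs $i<j$. Thus $\gamma(x)=0$ exactly when $x\in\cA_k$. For two indices, $\gamma=\max\{0,\frac1p-\frac1q-1\}$.

\begin{theorem}\label{thm:lower}
Let $x\in[0,\infty)^k$ and $\cH_j=\mathbb C^d$ with $d\ge2$. If a $\kappa$-normable quasi-norm $N$ satisfies
\begin{equation}\label{eq:dist}
\|X\|_{\ell[x]}\le N(X)\le\Delta\,\|X\|_{\ell[x]}\qquad\text{for all classical }X,
\end{equation}
then $\Delta\ge2^{-k/\kappa}(d-1)^{\gamma(x)}$. Conversely, for $\kappa=\min\{1,p_1,\dots,p_k\}$ there is a $\kappa$-normable quasi-norm that satisfies \eqref{eq:dist} with $\Delta=d^{\gamma(x)}$.
\end{theorem}

By the Aoki--Rolewicz theorem, the lower bound covers every family of quasi-norms whose quasi-triangle constant is independent of the dimension. Non-adjacent indices matter: $(p_1,p_2,p_3)=(\infty,1,\frac12)$ is excluded although its neighbouring indices are compatible.

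\subsubsection{Quasi-Norms on the Whole Admissible Range}

The converse in Theorem~\ref{thm:lower} is the harder half, as it needs a theory on all of $\cA_k$.

\begin{definition}\label{def:norm}
For $k=1$ let $\|X\|_{[x]}=\|X\|_{1/x_1}$. For $k\ge2$ and $x\in\cA_k$, put $s=|x_1-x_2|$ and $x'=(x_2,\dots,x_k)$, and define
\[
\|X\|_{[x]}=\begin{cases}
\displaystyle\inf_{X=aZb}\|a\|_{2/s}\|b\|_{2/s}\|Z\|_{[x']}&\text{if }x_1\ge x_2,\\[2mm]
\displaystyle\sup_{a,b\ne0}\|a\|_{2/s}^{-1}\|b\|_{2/s}^{-1}\|aXb\|_{[x']}&\text{if }x_1<x_2.
\end{cases}
\]
Here $a,b$ act on $\cH_1$, and $\|\cdot\|_{[x']}$ treats $\cH_1\otimes\cH_2$ as one system.
\end{definition}

For $x\in[0,1]^k$ this recursion gives Pisier's norms \cite{Pis}; see \cite[Definition~2.4]{DI} for this form. For $k=2$ it is the expression of \cite{KFR}. Write $e_1=(1,0,\dots,0)$ and $\one=(1,\dots,1)$.

\begin{theorem}\label{thm:structure}
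Let $x\in\cA_k$ and $s\ge0$.
\begin{enumerate}
\item[(i)] \emph{Quasi-norm property.} $\|\cdot\|_{[x]}$ is a $\min\{1,p_1,\dots,p_k\}$-normable quasi-norm. It is invariant under $X\mapsto VXV'$ for product unitaries $V,V'$.
\item[(ii)] \emph{Block diagonal operators.} If $X=\bigoplus_iX_i$ with respect to an orthogonal decomposition of $\cH_1$, then $\|X\|_{[x]}=\|(\|X_i\|_{[x]})_i\|_{\ell_{p_1}}$. If $X$ is classical, then $\|X\|_{[x]}=\|X\|_{\ell[x]}$.
\item[(iii)] \emph{Relational consistency.} With $a,b$ ranging over operators on $\cH_1$ with $\|a\|_{2/s}=\|b\|_{2/s}=1$,
\[
\|X\|_{[x+se_1]}=\min_{X=aZb}\|Z\|_{[x]},\qquad \|Z\|_{[x]}=\max_{a,b}\|aZb\|_{[x+se_1]}.
\]
\item[(iv)] \emph{Reverse H\"older inequality.} With $a,b,Z$ acting on all $k$ systems,
\[
\|X\|_{[x+s\one]}=\min_{X=aZb}\|aa^*\|_{[x]}^{1/2}\,\|Z\|_{1/s}\,\|b^*b\|_{[x]}^{1/2}.
\]
\item[(v)] \emph{Tensor products.} $\|X\otimes X'\|_{[x]}=\|X\|_{[x]}\|X'\|_{[x]}$, where the $j$-th system of $X\otimes X'$ is $\cH_j\otimes\cH_j'$.
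\end{enumerate}
\end{theorem}

For $k=2$ and $|\frac1q-\frac1p|\le1$, items (i)--(iv), the last with $s=1$, are the main structural results of \cite{KFR}. They now hold whenever $\frac1p-\frac1q\le1$, and so for all $q\le p$.

\subsubsection{The Maximal Interpolation Scale}

For quasi-norms $N_0,N_1$ and $0<\theta<1$, let
\[
[N_0,N_1]_\theta(X)=\inf_F\ \max_{l=0,1}\ \sup_{t\in\mathbb R}N_l(F(l+it)).
\]
The infimum is over bounded continuous $F$ on $0\le\re z\le1$ that are analytic inside and satisfy $F(\theta)=X$. Write $x^\theta=(1-\theta)x^0+\theta x^1$.

\begin{theorem}\label{thm:interp}
For all $x^0,x^1\in\cA_k$ and $0<\theta<1$, we have $\big[\|\cdot\|_{[x^0]},\|\cdot\|_{[x^1]}\big]_\theta=\|\cdot\|_{[x^\theta]}$.
\end{theorem}

The case $x^0=(\frac1r,\frac1r)$, $x^1\in[0,1]^2$ proves Conjecture~1 of \cite{KFR}. That conjecture asks for a complete isometry, which we read as an isometry that persists when a reference system is placed in front. This is the case $k=3$, for any reference indices that keep both endpoints admissible.

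The next theorem shows that the scale is canonical and cannot be enlarged. It holds in each fixed dimension and assumes no symmetry.

\begin{theorem}\label{thm:max}
Assume $\dim\cH_j\ge2$ for all $j$. Let $\Omega$ be convex with $[0,1]^k\subset\Omega\subset[0,\infty)^k$. Let $(N_x)_{x\in\Omega}$ be continuous quasi-norms that equal Pisier's norms for $x\in[0,1]^k$ and satisfy $[N_{x^0},N_{x^1}]_\theta=N_{x^\theta}$ for all $x^0,x^1\in\Omega$ and $0<\theta<1$. Then $\Omega\subset\cA_k$, and $N_x=\|\cdot\|_{[x]}$ at every interior point $x$ of $\Omega$ in $\mathbb R^k$.
\end{theorem}

\subsubsection{Consequences for Quantum Information}

For $0<\alpha<1$, Arimoto's conditional entropy is
\[
H_\alpha(A|B)=\frac\alpha{1-\alpha}\log\sum_b\Big(\sum_aP(a,b)^\alpha\Big)^{1/\alpha}.
\]
Revealing one more bit lowers it by at most $\log2$. Fix $|A|=d\ge2$. By an \emph{extension} of $H_\alpha$ we mean a real function $\mathbb H(A|B)$ of states classical on $A$ that equals $H_\alpha(A|B)$ when $B$ is also classical and does not decrease under channels on $B$. The optimized Petz conditional entropy is an example \cite{Tom}. For $\alpha\ge\frac12$ so is the optimized sandwiched entropy $H_\alpha^\uparrow$, and it retains the bound $\log2$. Below $\frac12$ no extension has a dimension-free bound.

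\begin{theorem}\label{thm:lock}
Let $0<\alpha<\frac12$ and $\beta=\frac{1-2\alpha}{1-\alpha}$. There is a state $\rho_{ABL}$, with $A$ classical and $L$ a classical bit, on which every extension of $H_\alpha$ satisfies
\[
\mathbb H(A|B)-\mathbb H(A|BL)\ge\beta\log d.
\]
For some extension this difference is at most $\beta\log d+\log2$ on all such states.
\end{theorem}

On the positive side, Corollary~\ref{cor:cb} defines completely bounded $q\to p$ quasi-norms for all $q,p>0$ and computes them when $q\le\min\{1,p\}$.

\paragraph{Earlier work.}
Theorem~\ref{thm:interp} is due to Pisier \cite{Pis} on $[0,1]^k$ and to Xu \cite{Xu} for $k=1$; see also \cite{GYZ}. The functionals $\nu_j$ below are modelled on the conditional $L_p$ norms of Junge and Parcet \cite{JP}. The use of Wiener--Masani factorization to interpolate factorization norms goes back to Kouba \cite{Kou} and Pisier. Extremal analytic functions were used to identify the spheres of a scale by Daher \cite{Dah}, and Kalton \cite{Kal} studied how scales of function spaces are recovered from data at one point.

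Multiplicativity results were announced in \cite{KFR}. Moreover, \cite{DI} attributes the variational form of the normed recursion to a 2026 paper of Kochanowski, which we have not seen. We therefore claim no priority for Theorem~\ref{thm:structure}(v) at indices in $[1,\infty]$ or at compatible pairs. Theorem~\ref{thm:lock} is a locking effect in the sense of \cite{DHLST,HHHO}, where accessible information and entanglement measures are locked.

\section{Preliminaries}

\subsection{Notation}

Let $\cB_j=\cB(\cH_1\otimes\dots\otimes\cH_j)$ and $\cB_0=\mathbb C$. We embed $\cB_{j-1}$ in $\cB_j$ by $b\mapsto b\otimes I$. The Schatten quasi-norm of an element of $\cB_j$ is computed in $\cB_j$, and that of a product in the largest algebra involved. The total dimension is $D$, logarithms are natural, and $c=\frac12\one$. We use H\"older's inequality for all positive Schatten indices, and Segal's inequality $\|e^{H+K}\|_\infty\le\|e^He^K\|_\infty$ for Hermitian $H,K$ \cite{Bha}.

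\subsection{Analytic Matrix Functions}

Let $\mathbb S=\{0<\re z<1\}$. Bounded analytic functions on $\mathbb S$ have boundary values almost everywhere. We need two known facts. The first is the three lines theorem for Schatten quasi-norms \cite{Xu,GYZ}. Appendix~\ref{app} proves it in the form used here.

\begin{lemma}\label{lem:three}
Let $F$ be a bounded analytic matrix function on $\mathbb S$ and let $s_0,s_1\ge0$. If $\|F(l+it)\|_{1/s_l}\le C_l$ for $l=0,1$ and almost all $t$, then $\|F(\theta)\|_{1/s_\theta}\le C_0^{1-\theta}C_1^\theta$, where $s_\theta=(1-\theta)s_0+\theta s_1$.
\end{lemma}

\begin{lemma}[Wiener--Masani \cite{WM}]\label{lem:WM}
Let $T$ be a measurable function from $\partial\mathbb S$ to the positive definite matrices, with $T$ and $T^{-1}$ bounded. There are bounded analytic matrix functions $A,B$ on $\mathbb S$, with bounded analytic inverses, such that $AA^*=B^*B=T$ almost everywhere on $\partial\mathbb S$.
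\end{lemma}

\section{Multi-Indexed Schatten Quasi-Norms}

Definition~\ref{def:norm} alternates infima and suprema. We instead study a single infimum over chains of factors and find its optimizers explicitly. In Section~\ref{sec:rel} we show that it satisfies the recursion of Definition~\ref{def:norm}.

\subsection{Basic Properties of Chain Factorizations}

A \emph{splitting} of $x$ is a decomposition $x=u+w$ with $u\in[0,1]^k$ and $w_1\ge\dots\ge w_k\ge0$. It exists exactly when $x\in\cA_k$. Indeed, a splitting gives $x_j-x_i\le u_j-u_i\le1$ for $i<j$, and for admissible $x$ we may take $w_j=\min_{i\le j}x_i$. Put $x_{k+1}=u_{k+1}=w_{k+1}=0$ and $v_j=u_j+w_j-w_{j+1}$. Then
\begin{equation}\label{eq:uv}
0\le u_j\le\min\{1,v_j\},\qquad v_j-u_{j+1}=x_j-x_{j+1}.
\end{equation}
For $g\in\cB_j$ define
\[
\nu_j(g)=\sup_{0\ne b\in\cB_{j-1}}\frac{\|bg\|_{2/v_j}}{\|b\|_{2/u_j}}=\sup_\sigma\|\sigma^{u_j/2}g\|_{2/v_j},
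\]
where $\sigma$ runs over invertible states in $\cB_{j-1}$. The two suprema agree by polar decomposition and density. The function $\nu_j$ is jointly continuous in $(g,u_j,v_j)$. For $K\in\cB_{j-1}$ and $K'\in\cB_j$ it satisfies
\begin{equation}\label{eq:nu}
\nu_j(KgK')\le\|K\|_\infty\,\nu_j(g)\,\|K'\|_\infty,\qquad \|g\|_\infty\le\sqrt D\,\nu_j(g).
\end{equation}
In particular, unitary $K,K'$ leave $\nu_j$ unchanged. For $X\in\cB_k$ let
\[
\Gamma_{u,w}(X)=\inf\Big\{\|W\|_\infty\prod_{j=1}^k\nu_j(g_j)\nu_j(h_j):\ X=g_1\cdots g_k\,W\,h_k^*\cdots h_1^*\Big\},
\]
where $g_j,h_j\in\cB_j$ and $W\in\cB_k$. For such a factorization we write $P_j=g_1\cdots g_j$ and $Q_j=h_1\cdots h_j$, with $P_0=Q_0=1$.

\begin{lemma}\label{lem:cont}
The infimum may be restricted to invertible $g_j,h_j$. The function $\Gamma_{u,w}(X)$ is absolutely homogeneous in $X$, jointly continuous in $(X,u,w)$, and at least $D^{-k}\|X\|_\infty$.
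\end{lemma}

\begin{proof}
Homogeneity is clear, and the lower bound follows from \eqref{eq:nu}. Write $g_1=\tilde g_1K$ with $\tilde g_1=(g_1g_1^*+\epsilon)^{1/2}$ and $\|K\|_\infty\le1$. Then $\nu_1(\tilde g_1)\to\nu_1(g_1)$ as $\epsilon\to0$, and absorbing $K$ into the next factor does not increase the cost of that factor. Repeating this along both chains proves the first claim.

Invertible factors determine $W$, so $\Gamma_{u,w}(X)$ is an infimum of continuous functions of $(X,u,w)$. Hence it is upper semicontinuous. For lower semicontinuity, take nearly optimal factorizations along a convergent sequence, normalized by $\nu_j(g_j)=\nu_j(h_j)=1$. All factors are bounded by \eqref{eq:nu}, so a subsequence converges to a factorization of the limit.
\end{proof}

The following estimate is the core of the construction. It holds for any parameters with $0\le u_j\le\min\{1,v_j\}$.

\begin{lemma}\label{lem:key}
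Let $\lambda\in\cB_j$ be an invertible state, $\mu=\tr_j\lambda\in\cB_{j-1}$, and $g=\mu^{-u_j/2}\lambda^{v_j/2}$. Then $\nu_j(g)=1$, and for Hermitian $H\in\cB_j$ and $H'\in\cB_{j-1}$,
\[
\log\nu_j(e^{-H'}ge^{H})\ge\Tr[\lambda H]-\Tr[\mu H'].
\]
\end{lemma}

\begin{proof}
Write $u=u_j$ and $v=v_j$. By continuity we may assume $v>0$. For an invertible state $\sigma\in\cB_{j-1}$ let $F(z)=\sigma^{z/2}\mu^{-z/2}\lambda^{z/2}$. This is unitary on $\re z=0$. On $\re z=1$,
\[
\|F(z)\|_2^2=\Tr[\sigma\mu^{-z/2}(\tr_j\lambda)\mu^{-\bar z/2}]=1.
\]
Since $0\le u\le1$, Lemma~\ref{lem:three} gives $\|F(u)\|_{2/u}\le1$. This is where admissibility enters. By H\"older's inequality,
\[
\|\sigma^{u/2}g\|_{2/v}\le\|F(u)\|_{2/u}\,\|\lambda^{(v-u)/2}\|_{2/(v-u)}\le1,
\]
so $\nu_j(g)\le1$.

Let $f(t)=\log\nu_j(e^{-tH'}ge^{tH})$. For fixed $b\in\cB_{j-1}$, the function $be^{-zH'}ge^{zH}$ is bounded on vertical strips. On $\re z=t$ its $2/v$-quasi-norm is at most $\|b\|_{2/u}e^{f(t)}$. Lemma~\ref{lem:three} with $s_0=s_1$ therefore shows that $f$ is convex.

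Choosing $\sigma=\mu$ gives $f(t)\ge f_0(t):=\log\|Z_t\|_{2/v}$, where $Z_t=\mu^{u/2}e^{-tH'}ge^{tH}$. As $Z_0=\lambda^{v/2}$, we get $f(0)=f_0(0)=0$. The function $f_0$ is smooth because $Z_t$ is invertible, and
\[
f_0'(0)=\re\Tr[\lambda^{1-v/2}\dot Z_0]=\Tr[\lambda H]-\re\Tr[\lambda\,\mu^{u/2}H'\mu^{-u/2}]=\Tr[\lambda H]-\Tr[\mu H'].
\]
By convexity, $f(1)\ge f(t)/t\ge f_0(t)/t$ for $0<t\le1$. Letting $t\to0$ finishes the proof.
\end{proof}

\subsection{A Multi-Indexed Mazur Map}

Let $\Sigma$ be the set of invertible $\xi\in\cB_k$ with $\|\xi\|_2=1$. For $\xi\in\Sigma$, let $\lambda_j$ and $\rho_j$ be the marginals of $\xi\xi^*$ and $\xi^*\xi$ on the first $j$ systems. Write $\xi=\lambda_k^{1/2}U=U\rho_k^{1/2}$ with $U$ unitary. For $\zeta\in\mathbb C^k$, with $\zeta_{k+1}=0$, define
\[
M_\zeta(\xi)=\lambda_1^{\delta_1}\cdots\lambda_k^{\delta_k}\,U\,\rho_k^{\delta_k}\cdots\rho_1^{\delta_1},\qquad\delta_j=\frac{\zeta_j-\zeta_{j+1}}2.
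\]
This is analytic in $\zeta$, bounded when $\re\zeta$ is bounded, and satisfies $M_c(\xi)=\xi$.

\begin{proposition}\label{prop:mazur}
Let $x\in\cA_k$.
\begin{enumerate}
\item[(a)] For every splitting of $x$, every $\xi\in\Sigma$ and every $y\in\mathbb R^k$, we have $\Gamma_{u,w}(M_x(\xi))=1$ and $\Gamma_{u,w}(M_{x+iy}(\xi))\le1$.
\item[(b)] If all $x_j>0$, every invertible $X$ is a positive multiple of some $M_x(\xi)$. If $X$ is positive definite, $\xi$ can be taken positive definite.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put
\begin{equation}\label{eq:can}
g_j=\lambda_{j-1}^{-u_j/2}\lambda_j^{v_j/2},\qquad h_j=\rho_{j-1}^{-u_j/2}\rho_j^{v_j/2}.
\end{equation}
By \eqref{eq:uv}, $M_x(\xi)=P_kUQ_k^*$, and this factorization has cost $1$ by Lemma~\ref{lem:key}. Passing to $x+iy$ multiplies $g_j$ and $h_j$ on the right by imaginary powers of $\lambda_j$ and $\rho_j$. This does not change the cost, so both upper bounds follow.

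Now take any factorization of $M_x(\xi)$ with invertible factors $g_j',h_j'$, partial products $P_j',Q_j'$ and middle factor $W$. Take polar decompositions in $\cB_j$,
\[
P_j^{-1}P_j'=e^{H_j}V_j,\qquad Q_j^{-1}Q_j'=e^{K_j}V_j',
\]
where $H_0=K_0=0$. Then $g_j'=V_{j-1}^*e^{-H_{j-1}}g_je^{H_j}V_j$, and similarly for $h'_j$. The bounds of Lemma~\ref{lem:key} telescope to
\[
\sum_j\log\nu_j(g_j')\ge\Tr[\lambda_kH_k],\qquad\sum_j\log\nu_j(h_j')\ge\Tr[\rho_kK_k].
\]
Moreover $W=V_k^*e^{-H_k}Ue^{-K_k}V_k'$. Segal's inequality and $U^*\lambda_kU=\rho_k$ give
\[
\log\|W\|_\infty\ge\log\|e^{-H_k-UK_kU^*}\|_\infty\ge-\Tr[\lambda_kH_k]-\Tr[\rho_kK_k].
\]
Adding the three bounds shows that the cost is at least $1$.

(b) Let $x(t)=(1-t)c+tx\in\cA_k$ for $0\le t\le1$. Define smooth maps $\Psi_t:\Sigma\to\Sigma$ by
\[
\Psi_t(\xi)=M_{x(t)}(\xi)/\|M_{x(t)}(\xi)\|_2.
\]
We claim that this homotopy is proper. Use the splitting $w_j=\min_{i\le j}x_i(t)$, for which $w_k\ge\epsilon$ with $\epsilon>0$ independent of $t$. In \eqref{eq:can} we have $g_k=\tilde g_k\lambda_k^{w_k/2}$, where $\tilde g_k=\lambda_{k-1}^{-u_k/2}\lambda_k^{u_k/2}$. The operators $g_1,\dots,g_{k-1},\tilde g_k$ have norm at most $\sqrt D$, by \eqref{eq:nu} and Lemma~\ref{lem:key} (with $v_k$ replaced by $u_k$ for the last one). The same holds on the right. By (a) and Lemma~\ref{lem:cont}, $\|M_{x(t)}(\xi)\|_2$ is bounded below uniformly in $t$ and $\xi$. Since $\det\lambda_k=\det\rho_k=|\det\xi|^2\le1$, we obtain
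\[
|\det\Psi_t(\xi)|\le\mathrm{const}\cdot|\det\xi|^{2\epsilon}.
\]
The sets $\{\xi\in\Sigma:|\det\xi|\ge\eta\}$, $\eta>0$, are compact, and every compact subset of $\Sigma$ lies in one of them. This proves the claim.

The set $\Sigma$ is a connected open subset of a sphere, hence a connected oriented manifold. The degree of a proper self-map is invariant under proper homotopy and vanishes if the map is not onto \cite{OR}. Since $\Psi_0$ is the identity, $\Psi_1$ is onto. The maps $\Psi_t$ also preserve the positive definite part of $\Sigma$. This is a connected open subset of the sphere of Hermitian matrices, and the same argument applies to it.
\end{proof}

Proposition~\ref{prop:mazur} determines $\Gamma_{u,w}$ on invertible operators when all $x_j>0$. The general case is a limit of these: by Lemma~\ref{lem:cont} we may approximate operators by invertible ones and replace $w$ by $w+\epsilon\one$. We call this step \emph{approximation}. It shows that $\Gamma_{u,w}$ depends only on $x=u+w$, so we write $\Gamma_x$. For $k=1$ we have $M_x(\xi)=\lambda_1^{x_1}U$, and hence $\Gamma_x=\|\cdot\|_{1/x_1}$.

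\subsection{Block Diagonal Operators and Tensor Products}

The following identities hold for every $x\in\mathbb R^k$, as one sees by computing the marginals:
\begin{equation}\label{eq:ids}
\begin{gathered}
M_x(V\xi V')=VM_x(\xi)V',\qquad M_x(\xi\otimes\xi')=M_x(\xi)\otimes M_x(\xi'),\\
M_x\Big(\bigoplus_i\sqrt{t_i}\,\xi_i\Big)=\bigoplus_it_i^{x_1}M_x(\xi_i).
\end{gathered}
\end{equation}
Here $V,V'$ are product unitaries, the direct sum refers to a decomposition of $\cH_1$, and $t_i>0$ with $\sum_it_i=1$. Also $M_x=M_{x'}$ if $x_1=x_2$ or $\dim\cH_1=1$, with $x'$ as in Definition~\ref{def:norm}. Induction on $k$ now gives, for every $x\in(0,\infty)^k$,
\begin{equation}\label{eq:cl}
X\text{ classical and invertible},\ \|X\|_{\ell[x]}=1\quad\Longrightarrow\quad X\in M_x(\Sigma).
\end{equation}
By Proposition~\ref{prop:mazur} and approximation, $\Gamma_x$ therefore has the invariance in Theorem~\ref{thm:structure}(i) and satisfies (ii) and (v). In the same way, $\Gamma_x=\Gamma_{x'}$ when $x_1=x_2$.

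\subsection{Relational Consistency}\label{sec:rel}

We prove (iii) for $\Gamma$. The splitting $(u,w+se_1)$ of $x+se_1$ changes only $v_1$, to $v_1+s$. Since $\nu_1=\|\cdot\|_{2/v_1}$, absorbing $a$ and $b^*$ into $g_1$ and $h_1$ gives
\[
\Gamma_{x+se_1}(aZb)\le\Gamma_x(Z)\qquad\text{whenever }\|a\|_{2/s}=\|b\|_{2/s}=1.
\]
Equality holds for the factorization $M_{x+se_1}(\xi)=\lambda_1^{s/2}M_x(\xi)\rho_1^{s/2}$ and its multiples. If all $x_j>0$, Proposition~\ref{prop:mazur}(b) shows that every invertible operator occurs both as $Z$ and as $aZb$ in a case of equality. Under approximation the triples $(a,Z,b)$ stay bounded, by Lemma~\ref{lem:cont}. A convergent subsequence gives a case of equality in general, and both formulas follow.

We can now show that $\Gamma_x=\|\cdot\|_{[x]}$, by induction on $k$. The vector $\tilde x=(x_2,x_2,x_3,\dots,x_k)$ is admissible, and $\Gamma_{\tilde x}=\Gamma_{x'}=\|\cdot\|_{[x']}$. Applied to $x$ and $\tilde x$, the formulas (iii) are exactly those of Definition~\ref{def:norm}.

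\subsection{Quasi-Norm Property}

Homogeneity and definiteness are in Lemma~\ref{lem:cont}. For subadditivity we lower the first reciprocal index as far as admissibility allows, and then use the standard row and column factorization of a sum. Put
\[
m=\max\{1,x_2,\dots,x_k\}-1,\qquad s=x_1-m\ge0,\qquad r=\max\{1,s\}.
\]
Then $y=(m,x_2,\dots,x_k)$ is admissible, and $r+m=1/\kappa$ for $\kappa=\min\{1,p_1,\dots,p_k\}$.

Let $X_1,X_2\ne0$ and $t_l=\|X_l\|_{[x]}^\kappa$. By (iii) and rescaling, $X_l=a_lZ_lb_l$ with $\|a_l\|_{2/s}=\|b_l\|_{2/s}=t_l^{r/2}$ and $\|Z_l\|_{[y]}=t_l^m$. With $\cH_1\oplus\cH_1$ as first system,
\[
\begin{pmatrix}X_1+X_2&0\\0&0\end{pmatrix}=\begin{pmatrix}a_1&a_2\\0&0\end{pmatrix}\begin{pmatrix}Z_1&0\\0&Z_2\end{pmatrix}\begin{pmatrix}b_1&0\\b_2&0\end{pmatrix}=:aZb.
\]
The quasi-norm $\|\cdot\|_{1/s}$ is $\frac1r$-normable, so $\|a\|_{2/s}^2=\|a_1a_1^*+a_2a_2^*\|_{1/s}\le(t_1+t_2)^r$. The same bound holds for $b$. By (ii), $\|Z\|_{[y]}=(t_1+t_2)^m$. Hence (ii) and (iii) give $\|X_1+X_2\|_{[x]}\le(t_1+t_2)^{1/\kappa}$, which proves (i).

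\subsection{H\"older Inequalities}

We first prove ``$\le$'' in (iv). By approximation, scaling and Proposition~\ref{prop:mazur}(b), we may assume that $aa^*$ and $b^*b$ are images under $M_x$ of positive definite elements of $\Sigma$. By \eqref{eq:can}, $aa^*=P_kP_k^*$ and $b^*b=Q_kQ_k^*$ for invertible chains with $\nu_j(g_j)=\nu_j(h_j)=1$. Thus $aZb=P_kZ'Q_k^*$ with $\|Z'\|_{1/s}=\|Z\|_{1/s}$. Write $Z'=Z_1Z_2^*$ with $\|Z_l\|_{2/s}=\|Z\|_{1/s}^{1/2}$. The splitting $(u,w+s\one)$ changes only $v_k$, to $v_k+s$. Absorbing $Z_1,Z_2$ into $g_k,h_k$ therefore gives $\|aZb\|_{[x+s\one]}\le\|Z\|_{1/s}$.

Equality holds for $M_{x+s\one}(\xi)=P_k(\lambda_k^sU)Q_k^*$ with the chains \eqref{eq:can}, because $P_kP_k^*=M_x(\lambda_k^{1/2})$ and $Q_kQ_k^*=M_x(\rho_k^{1/2})$. The compactness argument of Section~\ref{sec:rel} extends this to all $X$ and $x$. This completes the proof of Theorem~\ref{thm:structure}.

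We shall also need the easy half of Pisier's duality. We include a proof to fix the pairing.

\begin{lemma}\label{lem:holder}
For $x\in[0,1]^k$ we have $|\Tr[Y^*X]|\le\|X\|_{[x]}\|Y\|_{[\one-x]}$.
\end{lemma}

\begin{proof}
Use the splittings with $w=0$, and mark the data belonging to $Y$ and $\one-x$ with primes. For any factorizations of $X$ and $Y$,
\[
|\Tr[Y^*X]|\le\|W\|_\infty\|W'\|_\infty\|P_k'^*P_k\|_2\|Q_k'^*Q_k\|_2.
\]
Every $T\in\cB_{j-1}$ factors as $b'^*b$ with $\|b'\|_{2/(1-x_j)}\|b\|_{2/x_j}=\|T\|_2$. H\"older's inequality then gives $\|g_j'^*Tg_j\|_2\le\nu_j'(g_j')\nu_j(g_j)\|T\|_2$. Iterating over $j$ proves the lemma.
\end{proof}

\subsection{Complex Interpolation}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Let $J$ be the interpolated functional. It is $\kappa$-subadditive for some $\kappa>0$ and bounded by $\max_l\|\cdot\|_{[x^l]}$, so it is continuous.

\emph{The bound $J\le\|\cdot\|_{[x^\theta]}$.} Suppose first that all entries of $x^\theta$ are positive. By Proposition~\ref{prop:mazur}(a), the function $F(z)=M_{(1-z)x^0+zx^1}(\xi)$ shows that $J(M_{x^\theta}(\xi))\le1$. Part (b) and continuity give the bound. In general, $\|\cdot\|_{[x^l]}\le\|\cdot\|_{[x^l+\epsilon\one]}$, since only $v_k$ increases. Hence $J\le\|\cdot\|_{[x^\theta+\epsilon\one]}$, and we let $\epsilon\to0$.

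\emph{The bound $\|\cdot\|_{[x^\theta]}\le J$.} Fix splittings $(u^l,w^l)$ of $x^l$ and interpolate them affinely to $u(z),w(z)$. At $z=\theta$ this is a splitting of $x^\theta$. Let $F$ be as in the definition of $J$, with $\|F(l+it)\|_{[x^l]}\le1$, and let $\epsilon>0$.

The unit ball of $\|\cdot\|_{[x^l]}$ is compact. It is covered by the open sets $\{X:\|P_k^{-1}X(Q_k^*)^{-1}\|_\infty<1+\epsilon\}$, indexed by invertible chains with $\nu_j(g_j)=\nu_j(h_j)=1$. Using finite subcovers, we choose such chains for $F(z)$, $z\in\partial\mathbb S$, as measurable functions of $z$ with finitely many values.

Lemma~\ref{lem:WM} gives $\cB_j$-valued functions $A_j,B_j$ with $A_jA_j^*=P_jP_j^*$ and $B_j^*B_j=Q_jQ_j^*$ almost everywhere on the boundary. Put $A_0=B_0=1$ and
\[
G_j=A_{j-1}^{-1}A_j,\qquad K_j=B_jB_{j-1}^{-1},\qquad W=A_k^{-1}FB_k^{-1}.
\]
These functions are bounded and analytic, and $F=G_1\cdots G_kWK_k\cdots K_1$. On the boundary, $P_j^{-1}A_j$ and $Q_j^{-1}B_j^*$ are unitaries in $\cB_j$. By \eqref{eq:nu}, almost everywhere on the boundary we have $\nu_j(G_j)=\nu_j(K_j^*)=1$ and $\|W\|_\infty\le1+\epsilon$.

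Apply Lemma~\ref{lem:three} to $W$, to $\sigma^{u_j(z)/2}G_j(z)$ and to $K_j(z)\sigma^{u_j(z)/2}$, for every invertible state $\sigma\in\cB_{j-1}$. For the splitting of $x^\theta$ this yields $\|W(\theta)\|_\infty\le1+\epsilon$, $\nu_j(G_j(\theta))\le1$ and $\nu_j(K_j(\theta)^*)\le1$. Hence $\|F(\theta)\|_{[x^\theta]}\le1+\epsilon$.
\end{proof}

\section{Obstructions Outside the Admissible Range}

\subsection{The Optimal Distortion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Lower bound.} We have not assumed that compressions decrease $N$, so we imitate the compression in \eqref{eq:test} by a sum of four classical operators. Let $n=d-1$ and use the basis $|0\rangle,\dots,|n\rangle$. On the first system, let $\Pi^\perp=I-\Pi$ and $R=I-2\Pi$. Let $S$ exchange $|0\rangle$ and $|+\rangle$ and fix their orthogonal complement. We have $C+RCR=2\Pi C\Pi+2\Pi^\perp C\Pi^\perp$, and conjugation by $S$ fixes the last term. Therefore
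\begin{equation}\label{eq:four}
C+RCR-SCS-SRCRS=\frac2n\big(\pr+-\pr0\big)\otimes I_n.
\end{equation}
Place this identity on systems $i<j$. Each term on the left is classical with mixed quasi-norm $n^{x_i}$. The right side is classical with mixed quasi-norm at least $n^{x_j-1}$.

Take the tensor product of \eqref{eq:four} over the pairs of an optimal $\mathfrak m$, with $\pr0$ on the remaining systems. The left side becomes a signed sum of $4^{|\mathfrak m|}\le2^k$ classical operators. Mixed quasi-norms are multiplicative on functions of disjoint sets of variables. So \eqref{eq:dist} and $\kappa$-subadditivity give
\[
\prod_{(i,j)\in\mathfrak m}n^{x_j-1}\le2^{k/\kappa}\,\Delta\prod_{(i,j)\in\mathfrak m}n^{x_i},
\]
which is the claimed bound.

\emph{Upper bound.} We find $y\in\cA_k$ with $\|x-y\|_{\ell_1}\le\gamma(x)$. By linear programming duality,
\[
\min\big\{\|x-y\|_{\ell_1}:\ y\in\mathbb R^k,\ y_j-y_i\le1\text{ for }i<j\big\}=\max_f\sum_{i<j}f_{ij}(x_j-x_i-1).
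\]
Here $f\ge0$ runs over flows on the acyclic graph with arcs $i\to j$, $i<j$, whose net inflow at every vertex lies in $[-1,1]$. The incidence matrix is totally unimodular, so some optimal flow is integral \cite{Sch}. It decomposes into unit flows along paths from vertices of net outflow $1$ to vertices of net inflow $1$. The endpoints of these paths are all distinct. A path from $i$ to $j$ contributes $x_j-x_i$ minus its length, which is at most $x_j-x_i-1$. The optimal value is therefore at most $\gamma(x)$.

Truncate the entries of an optimal $y$ to $[0,\max_jx_j]$. This preserves the constraints and does not increase the distance to $x$. Now $y\in\cA_k$, and by Theorem~\ref{thm:structure} the quasi-norm $\|\cdot\|_{[y]}$ is $\kappa$-normable and equals $\|\cdot\|_{\ell[y]}$ on classical operators. Raising one reciprocal index by $t$ multiplies a mixed quasi-norm by a factor in $[1,d^t]$. Hence
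\[
N=d^{\sum_j\max\{0,\,x_j-y_j\}}\,\|\cdot\|_{[y]}
\]
satisfies \eqref{eq:dist} with $\Delta=d^{\|x-y\|_{\ell_1}}\le d^{\gamma(x)}$.
\end{proof}

\subsection{Uniqueness and Maximality of the Scale}

The idea is that extremal analytic functions are unique at the Hilbertian point $c$. Analytic continuation then determines the whole scale.

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Fix an interior point $x\ne c$ of $\Omega$, so that all $x_j>0$. Put $x(z)=c+z(x-c)$, and choose $\delta>0$ with $x(\pm\delta)\in[0,1]^k$ and $x(1+\delta)\in\Omega$. After rescaling and vertical translation, the interpolation hypothesis gives the following maximum principle.

\begin{quote}
$(*)$ Let $F$ be bounded and continuous on a closed vertical substrip of $-\delta\le\re z\le1+\delta$, and analytic inside. Every upper bound for $N_{x(\re z)}(F(z))$ on the two boundary lines holds on the whole substrip.
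\end{quote}

\emph{Step 1: $N_x(M_x(\xi))=1$ for all $\xi\in\Sigma$.} We have $N_c(\xi)=\|\xi\|_2=1$. By hypothesis there are functions $F_n$ as in $(*)$, on the full strip, with $F_n(0)=\xi$ and boundary bound $1+\frac1n$. They are uniformly bounded, by the ordinary maximum principle for the strip. By Montel's theorem and $(*)$, a subsequence converges to an analytic $F$ on the open strip with $F(0)=\xi$ and $N_{x(\re z)}(F(z))\le1$.

On $|\re z|<\delta$ consider the analytic function
\[
\phi(z)=\Tr\big[M_{x(-\bar z)}(\xi)^*F(z)\big].
\]
Since $x(-s)=\one-x(s)$, Lemma~\ref{lem:holder} and Proposition~\ref{prop:mazur}(a) give $|\phi|\le1$. As $\phi(0)=1$, the function $\phi$ is constant. For real $t$, the operators $M_{x(it)}(\xi)$ and $F(it)$ thus lie in the Hilbert--Schmidt unit ball and have inner product $1$, so they are equal. By analytic continuation $F(z)=M_{x(z)}(\xi)$, and we extend $F$ to $\mathbb C$ by this formula.

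In particular $N_x(F(1+it))\le1$. Also $N_{x(-\delta)}(F(-\delta+it))\le1$, by Proposition~\ref{prop:mazur}(a). Suppose that $N_x(F(1))<1$. By continuity there is a smooth, compactly supported, non-zero $\psi\ge0$ with $e^{\psi(t)}N_x(F(1+it))\le1$ for all $t$. Let $f$ be the scalar outer function on $-\delta\le\re z\le1$ with modulus $1$ on the left line and $e^\psi$ on the right line. It is bounded and continuous, and $|f(0)|>1$. But $(*)$ applied to $fF$ gives $|f(0)|\le1$, a contradiction.

\emph{Step 2: $x$ is admissible.} Step 1, \eqref{eq:ids}, \eqref{eq:cl} and continuity show that
\begin{equation}\label{eq:forced}
N_y(VXV')=\|X\|_{\ell[y]}
\end{equation}
for all interior points $y$ of $\Omega$, classical $X$ and product unitaries $V,V'$. Fix $i<j$. Place the operator $C$ of \eqref{eq:test}, with $n=2$, on systems $i,j$, and tensor it with rank-one projections on the other systems. For $\tau>0$ and $0\le\re z\le1$ let
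\[
G(z)=2^{-x_i(z)}\,e^{-\tau(1-z)\Pi^\perp}\,C\,e^{-\tau(1-z)\Pi^\perp}.
\]
On $\re z=1$ the exponentials are unitaries on system $i$, so $N_x(G(z))=1$ by \eqref{eq:forced}. On $\re z=0$ they are contractions, so $\|G(z)\|_2\le2^{-1/2}\|C\|_2=1$. By $(*)$, $N_{x(s)}(G(s))\le1$ for $0<s<1$. As $\tau\to\infty$, $G(s)$ tends to $2^{-x_i(s)}\Pi C\Pi$. Since $x(s)$ is an interior point, \eqref{eq:forced} gives $2^{x_j(s)-1-x_i(s)}\le1$. Letting $s\to1$ shows that $x_j-x_i\le1$.

Thus the interior of $\Omega$ lies in the closed set $\cA_k$. The interior is dense in $\Omega$, so $\Omega\subset\cA_k$. Finally, Step 1, Proposition~\ref{prop:mazur} and continuity give $N_x=\|\cdot\|_{[x]}$ at every interior point.
\end{proof}

\section{Applications to Quantum Information Theory}

\subsection{Conditional Entropies Below Order One Half}

For $\frac12\le\alpha<1$ we have $H_\alpha^\uparrow(A|B)=\frac\alpha{1-\alpha}\log\|\rho_{BA}\|_{(1,\alpha)}$ \cite{KFR}. If $L$ is a classical bit, write $\rho_{LBA}=\rho^0\oplus\rho^1$. By $\alpha$-subadditivity and the block diagonal formula,
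\[
\|\rho^0+\rho^1\|_{(1,\alpha)}\le2^{\frac1\alpha-1}\|\rho^0\oplus\rho^1\|_{(1,\alpha)}.
\]
This recovers the known bound
\begin{equation}\label{eq:leak}
H_\alpha^\uparrow(A|B)\le H_\alpha^\uparrow(A|BL)+\log2.
\end{equation}
The leakage bound is thus an entropic form of the quasi-triangle inequality, and the same example limits both.

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
Let $B=\mathbb C^d$, with $\Pi$ as in \eqref{eq:test} for $n=d$, and $R=I-2\Pi$. Put
\[
\rho_{ABL}=\frac1{2d}\sum_{a=1}^d\sum_{l=0}^1\pr a\otimes R^l\pr aR^l\otimes\pr l.
\]
A channel on $BL$ can undo $R^l$ and leave a classical copy of $A$. Hence $\mathbb H(A|BL)\le0$.

Without $L$, the state of $B$ given $a$ is $\frac1d\Pi+\Pi^\perp\pr a\Pi^\perp$. Let $Y$ be a classical copy of $A$ that is erased with probability $\frac1d$. A channel produces $B$ from $Y$: it prepares $\Pi$ on an erasure, and the normalized vector $\Pi^\perp|a\rangle$ on input $a$. Therefore
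\[
\mathbb H(A|B)\ge H_\alpha(A|Y)=\frac\alpha{1-\alpha}\log\Big(1-\frac1d+d^{\frac1\alpha-2}\Big)\ge\beta\log d.
\]

For optimality, let $\underline H(A|B)$ be the supremum of $H_\alpha(A|Y)$ over all classical states on $AY$ that some channel $Y\to B$ maps to $\rho_{AB}$. The choice $Y=A$ is always available. Put $\mathbb H=\max\{\underline H,H_{1/2}^\uparrow\}$. Both terms satisfy data processing on $B$. For classical $B$ they equal $H_\alpha$ and $H_{1/2}\le H_\alpha$, by classical data processing and monotonicity in the order \cite{Tom}. So $\mathbb H$ is an extension.

On $\mathbb C^d$ we have $\|\cdot\|_{\ell_\alpha}\le d^{1/\alpha-2}\|\cdot\|_{\ell_{1/2}}$. For every $Y$ in the supremum this gives
\[
H_\alpha(A|Y)\le\frac\alpha{1-\alpha}H_{1/2}(A|Y)+\beta\log d\le H_{1/2}^\uparrow(A|B)+\beta\log d,
\]
where we used $\frac\alpha{1-\alpha}\le1$, $H_{1/2}(A|Y)\ge0$ and data processing. Thus $H_{1/2}^\uparrow\le\mathbb H\le H_{1/2}^\uparrow+\beta\log d$, and \eqref{eq:leak} at order $\frac12$ finishes the proof.
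\end{proof}

\subsection{Completely Bounded Quasi-Norms Without Compatibility}

The completely bounded quasi-norm is defined in \cite{KFR} for $|\frac1q-\frac1p|\le2$, and is shown there to be submultiplicative for $0\le\frac1q-\frac1p\le1$. Neither upper limit is needed. For a linear map $\Phi$ let $J_\Phi=(\id\otimes\Phi)(\pr\omega)$, where $|\omega\rangle=\sum_a|a\rangle|a\rangle$.

\begin{corollary}\label{cor:cb}
For all $0<q,p\le\infty$, the quantity
\[
\|\Phi\|_{\mathrm{cb},q\to p}=\sup_E\|\id_E\otimes\Phi\|_{(t,q)\to(t,p)}
\]
is the same for every $t\in(0,\infty]$ with $\frac1t\ge\max\{\frac1q,\frac1p\}-1$. If $q\le\min\{1,p\}$, then for all linear maps
\[
\|\Phi\|_{\mathrm{cb},q\to p}=\|J_\Phi\|_{(\frac q{1-q},\,p)},\qquad\|\Phi\otimes\Psi\|_{\mathrm{cb},q\to p}=\|\Phi\|_{\mathrm{cb},q\to p}\|\Psi\|_{\mathrm{cb},q\to p}.
\]
\end{corollary}

For $q=1$ the first formula is the familiar one from \cite{DJKR}.

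\begin{proof}
Independence of $t$ follows as in \cite{KFR}. The map $\id_E\otimes\Phi$ commutes with $Z\mapsto aZb$ for $a,b$ acting on $E$. So the first formula of Theorem~\ref{thm:structure}(iii) transfers a bound to any larger value of $\frac1t$, and the second transfers it to any smaller admissible value.

Now let $q\le\min\{1,p\}$ and take $t=q$. The input quasi-norm is $\|\cdot\|_q$ and the output quasi-norm is $q$-normable. By the singular value decomposition, rank-one inputs suffice. By (ii) we may enlarge $E$ to contain a copy of the input space. The rank-one inputs of norm one are then the operators $a\pr\omega b$ with $a,b$ acting on $E$ and $\|a\|_2=\|b\|_2=1$. Their outputs are $aJ_\Phi b$. The vector $(\frac1q-1,\frac1p)$ is admissible, so (iii) with $s=1$ and (ii) give the first formula. The second follows from (v).
\end{proof}

\section{Summary and Outlook}

Two different requirements single out the same polyhedron $\frac1{p_j}-\frac1{p_i}\le1$, $i<j$. It is the set of indices at which the commutative mixed norms extend to operators with dimension-free constants. It is also the largest convex set of reciprocal indices to which Pisier's scale continues isometrically. For two indices it contains the strip of \cite{KFR}. One edge of that strip cannot be moved by any change of definition, and the other can be removed entirely.

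Our proofs use finite dimensionality, most visibly in the degree argument of Proposition~\ref{prop:mazur}. We have not treated infinite dimensional Hilbert spaces or general von Neumann algebras. We also do not know how good the modulus of continuity of the Mazur maps $M_x$ is, and in particular whether it can be bounded independently of the dimensions.

\appendix
\section{Proof of the Three Lines Lemma}\label{app}

We use antisymmetric tensor powers, as in \cite{HKT}. For a non-increasing probability vector $\pi$, padded with a final zero, let
\[
\phi_\pi(Y)=\sum_i\pi_i\log\mathrm{sv}_i(Y)=\sum_m(\pi_m-\pi_{m+1})\log\|\wedge^mY\|_\infty.
\]
Here $\mathrm{sv}_i(Y)$ are the singular values in non-increasing order, and $0\log0=0$. With $H(\pi)$ the Shannon entropy, the Gibbs variational principle gives
\[
\log\|Y\|_{1/s}=\max_\pi\{\phi_\pi(Y)+sH(\pi)\}\qquad(s\ge0).
\]
Apply Jensen's inequality for bounded analytic functions to $\wedge^mF$, composed with a norming functional at $\theta$. It shows that $\phi_\pi(F(\theta))$ is at most the integral of $\phi_\pi(F)$ against the harmonic measure of $\theta$. That measure gives masses $1-\theta$ and $\theta$ to the two boundary lines. Hence
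\[
\phi_\pi(F(\theta))\le(1-\theta)\big(\log C_0-s_0H(\pi)\big)+\theta\big(\log C_1-s_1H(\pi)\big).
\]
Adding $s_\theta H(\pi)$ and maximizing over $\pi$ proves Lemma~\ref{lem:three}. \qed

\end{document}
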